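\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\mcd}{\mathcal{D}}
\newcommand{\mck}{\mathcal{K}}
\newcommand{\mcm}{\mathcal{M}}
\newcommand{\mcq}{\mathcal{Q}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\np}{\nabla^{\perp}}
\newcommand{\hdiv}{H(\mathrm{div})}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Rossby-robust preconditioners for a multi-layer tide model\\ on meshes that resolve the deformation radius}
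\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cotter, Kirby, and Morris gave a weighted-norm preconditioner for a mixed finite element model of tides in a layered ocean. Their bound on the condition number grows like $k/\epsilon$, the ratio of the time step to the Rossby number. We construct a symmetric positive-definite, block diagonal preconditioner for which this term becomes $\min\{k/\epsilon,h/L\}$, where $h$ is the mesh size and $L$ is the smallest deformation radius. The result holds on polygonal basins with impermeable coasts and Lipschitz bathymetry. Its constants do not depend on the Rossby number, the mesh size, the number of layers, or the densities. They do depend on the depth contrast, the relative bottom slope, and the product of that slope with the distance a gravity wave travels in one step. Over a flat bottom, with constant damping rates no larger than the Coriolis frequency, the condition number is $O(1+h/L)$ uniformly in all physical parameters and the time step. Only constant-coefficient symmetric problems have to be solved. For lowest-order Raviart--Thomas elements, we show that no mesh-independent norm can remove the dependence on $h/L$.
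\end{abstract}

\section{Introduction}
Large-scale ocean flows, tides among them, are shaped by rotation and by stratification. Mixed finite elements suit such flows because they fit complicated coasts and reproduce geostrophic balance~\cite{CS}, and their long-time behavior for single-layer tides is well understood~\cite{CK}. Implicit time stepping lifts the stability restriction imposed by fast waves. The price is a nonsymmetric linear system at each step, and one would like a solver whose convergence does not bring that restriction back.

For one layer, Kirby and Kernell~\cite{KK} used a weighted $\hdiv\times L^2$ inner product as a preconditioner. Cotter, Kirby, and Morris~\cite[Theorems~3.1 and~3.2]{CKM} extended this to $N$ layers. They proved an inf-sup constant of at least $1/(2\sqrt3)$ and a continuity constant of at most $\max\{2,1+k/\epsilon+kB^*/C_\mcm^2\}$. Here $k$ is proportional to the time step, $\epsilon$ is the Rossby number, and the last term measures the damping. Both papers note that the damping can be absorbed into the norm. The Coriolis term is skew and cannot be absorbed in the same way, so their theory requires the time step to resolve the inertial period. We know of no later analysis that removes this requirement. Bauer, Cotter, and Hope-Collins~\cite{BCH} observe numerically that a patch-based multigrid method is robust in the time step for the linear single-layer equations. Solvers adapted to rotation terms have been developed for viscous flow~\cite{BL,OR}, where the leading operator is different.

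In this paper we add to the $\hdiv$ solve a correction from a space of geostrophically balanced fluxes. On a polygonal basin with impermeable coasts, the condition number then satisfies
\begin{equation}\label{eq:intro}
\cond\le C\Big(1+\nu+\min\Big\{\frac k\epsilon,\ \delta\,\frac k\epsilon+\frac hL\Big\}\Big).
\end{equation}
The deformation radius $L$ does not depend on the time step. The damping term $\nu$ never exceeds $kB^*/C_\mcm^2$, and it can be taken at most $1$ for constant damping rates up to $1/\epsilon$. The number $\delta$ is the error with which the preconditioner represents the bathymetry, and it can be taken to be zero if the bathymetry is Lipschitz. The constant $C$ depends on the domain, the elements, the depth contrast, and the slope bound~\eqref{eq:d} below. That bound is the only way in which the time step and the Froude number enter $C$, and it is trivial over a flat bottom. Thus $\epsilon$ may tend to zero at a fixed time step, provided that $h=O(L)$. We show that the condition number of the earlier preconditioner is unbounded in this limit, even over a flat bottom. We also show that neither $h/L$ nor $\delta k/\epsilon$ can be dropped from~\eqref{eq:intro} for any mesh-independent norm.

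The additive form of the method comes from auxiliary space preconditioning~\cite{HX}, and the use of norms on sums of spaces from operator preconditioning~\cite{MW}. We also rely on the observation of Cotter and Shipton~\cite{CS} that the Coriolis force on a discrete stream function flow is a discrete pressure gradient. The new ingredients are the energy placed on the balanced fluxes and the estimate at the coast that makes it stable.

\section{Model and discretization}
Let $\Omega\subset\mathbb R^2$ be a bounded, connected polygon with Lipschitz boundary, possibly with islands. As in~\cite{CKM}, the Coriolis parameter is constant, and there are $N$ layers with densities $0<\rho_1<\dots<\rho_N$ and resting thicknesses $\bar D_i>0$. These are constant for $i<N$. The function $\bar D_N$ is measurable, has essential supremum $D^*$, and satisfies $\bar D_N\ge D^*/\Gamma$. Put $\mcm=\diag(\rho_i/\bar D_i)$ and $\mca_{ij}=\rho_{\min\{i,j\}}$. The damping matrix $\mcb(x)$ is diagonal, bounded, and nonnegative.

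We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ inner product and norm, summed over the layers. Calligraphic matrices act on the layer index, with $(f,g)_\mcs=(\mcs f,g)$ and $\|f\|_\mcs^2=(f,f)_\mcs$. Differential and interpolation operators act on each layer separately. We set $(a_1,a_2)^\perp=(-a_2,a_1)$ and $\np f=(\nabla f)^\perp$.

Let $V$ consist of the fields in $\hdiv$ with zero normal trace, and let $W=L^2(\Omega)$. The unknown $U=(u,\eta)\in V^N\times W^N$ holds the layer fluxes and thickness disturbances. With test function $U'=(v,\omega)$ and Froude number $Fr$, one implicit step is governed by the form~\cite[(3.4)]{CKM}
\[
(u,v)_{\mcm+k\mcb}+\tfrac k\epsilon(u^\perp,v)_\mcm
+Fr^2\big[(\eta,\omega)_\mca+k(\dv u,\omega)_\mca-k(\eta,\dv v)_\mca\big].
\]
Let $\bar\mcm$ be the constant matrix obtained from $\mcm$ by replacing $\bar D_N$ with $D^*$. We substitute $\bar\mcm^{-1/2}u$ for $u$ and $k\bar\mcm^{-1/2}\eta$ for $\eta$, do the same for the test functions, and reuse the names $\mcm$ and $\mcb$ for $\bar\mcm^{-1}\mcm$ and $\bar\mcm^{-1}\mcb$. The form becomes
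\begin{equation}\label{eq:a}
\hat a(U,U')=(u,v)_{\mcm+k\mcb}+\theta(u^\perp,v)_\mcm+(\eta+\dv u,\omega)_\mck-(\eta,\dv v)_\mck,
\end{equation}
where
\[
\theta=\frac k\epsilon,\qquad \mcm=\diag(1,\dots,1,m),\qquad \mcb=\diag(b_i),\qquad
\mck=Fr^2k^2\bar\mcm^{-1/2}\mca\bar\mcm^{-1/2},
\]
and $m=D^*/\bar D_N\in[1,\Gamma]$. The matrix $\mck$ is constant, symmetric, and positive-definite. It determines three lengths,
\[
c_0=\lambda_{\min}(\mck)^{1/2},\qquad c_1=\mck_{NN}^{1/2}=k\,Fr\sqrt{D^*},\qquad
L=\frac{c_0}{\theta}=\epsilon\,Fr\,\lambda_{\min}(\bar\mcm^{-1}\mca)^{1/2}.
\]
The last is the deformation radius of the slowest vertical mode. We have $c_0\le c_1$ and
\begin{equation}\label{eq:K}
c_0\|f\|\le\|f\|_\mck,\qquad c_0\|f\|_{\mck^{-1}}\le\|f\|,\qquad \|f_N\|\le c_1\|f\|_{\mck^{-1}}.
\end{equation}

Take a shape-regular triangulation with largest diameter $h$; it need not be quasiuniform. Let $W_h$ be the piecewise polynomials of a fixed degree. Let $V_h\subset V$ be the matching Raviart--Thomas or Brezzi--Douglas--Marini space, and let $S_h\subset S=H^1(\Omega)$ be the Lagrange space that precedes it in the de Rham sequence. The subspaces $S^c\subset S$ and $S_h^c\subset S_h$ consist of functions that vanish on the outer boundary and are constant on each island coast. The divergence-free fields in $V$ and $V_h$ are exactly $\np S^c$ and $\np S_h^c$. Moreover, $L^2(\Omega)^2$ is the orthogonal sum of $\np S^c$ and $\nabla S$.

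Throughout, $A\lesssim B$ means $A\le CB$, where $C$ depends only on $\Omega$, the shape regularity, the degree, $\Gamma$, and the number $\beta_0$ in~\eqref{eq:d}.

We use three standard operators. The canonical interpolant $\Pi_h$ into $V_h$~\cite{BBF} is defined on fields in $V$ that are $H^1$ on each triangle $\tau$. It satisfies $\|v-\Pi_hv\|_\tau\lesssim h_\tau\|\nabla v\|_\tau$, and $\dv\Pi_hv$ is the $L^2$ projection of $\dv v$ onto $W_h$. In particular $\|\dv\Pi_hv\|_\mck\le\|\dv v\|_\mck$. For Lipschitz $g$ and $z\in V_h$, subtracting a constant from $g$ on each triangle and using an inverse inequality gives
\begin{equation}\label{eq:super}
\|gz-\Pi_h(gz)\|\lesssim h\Lip(g)\|z\|.
\end{equation}
The Scott--Zhang projection $I_h:S\to S_h$~\cite{SZ} maps $S^c$ into $S^c_h$, and
\begin{equation}\label{eq:SZ}
\|f-I_hf\|+h\|\nabla I_hf\|\lesssim h\|\nabla f\|.
\end{equation}
The Bogovski\u{\i} operator $\Lambda$ is a linear map from the mean-zero functions in $L^2(\Omega)$ to $H_0^1(\Omega)^2$. For all $v\in V$ it satisfies
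\begin{equation}\label{eq:Bog}
\dv\Lambda(\dv v)=\dv v,\qquad\|\nabla\Lambda(\dv v)\|\lesssim\|\dv v\|,\qquad\|\Lambda(\dv v)\|\lesssim\|v\|;
\end{equation}
see~\cite[Section~III.3]{Galdi} and~\cite{GHH}.

Given a norm on $V_h^N\times W_h^N$, we write $\cond$ for the continuity constant of $\hat a$ divided by its inf-sup constant. For an inner product norm, this is the condition number of the system preconditioned by the Gram matrix.

\section{A weighted-norm preconditioner with a balanced correction}
We first choose the depth and damping that the preconditioner will see. Let $d$ be a Lipschitz function, with $\beta=\Lip(d)$, such that
\begin{equation}\label{eq:d}
\Gamma^{-1}\le d\le1,\qquad(1+c_1)\beta\le\beta_0 .
\end{equation}
We extend $d$ to $\mathbb R^2$ with the same bounds and put $\mcd=\diag(1,\dots,1,d)$. The choice $d\equiv1$ is always available. For Lipschitz bathymetry the natural choice is $d=\bar D_N/D^*$. Next choose constants $0\le\bar b_i\le\operatorname{ess\,inf}b_i$, with $\bar b_i=0$ whenever $\|b_i\|_\infty>1/\epsilon$. Define
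\[
\delta=\|m-1/d\|_\infty,\qquad\nu=\max_i\frac{k\|b_i\|_\infty}{1+k\bar b_i}.
\]
Finally, fix a number
\begin{equation}\label{eq:kappa}
\kappa\ge1+\nu+\theta\delta+h/L,
\end{equation}
and set
\[
s=\max\{1,\theta/\kappa\},\qquad\mcr=\diag\big(\min\{s,1+k\bar b_i\}\big).
\]
Then $\theta/s=\min\{\theta,\kappa\}$ and
\begin{equation}\label{eq:R}
I\le\mcr\le sI,\qquad\mcr\le\mcm+k\mcb,\qquad k\mcb\le\max\{\nu,\theta/s\}\,\mcr .
\end{equation}
To check the last bound, note that $kb_i\le\nu\mcr_{ii}$ if $\mcr_{ii}=1+k\bar b_i$. Otherwise $\mcr_{ii}=s$ and $\bar b_i>0$, so that $kb_i\le\theta$. Since $\kappa\ge h/L$, $c_0\beta\le\beta_0$, and $h\le\operatorname{diam}\Omega$, we also have
\begin{equation}\label{eq:sh}
sh\le c_0\ \text{ if }s>1,\qquad\qquad sh\beta\lesssim1\ \text{ in all cases}.
\end{equation}

The Coriolis form for the depth $d$ is the skew form $j(u,v)=(\mcd^{-1}u^\perp,v)$. A pressure $p\in(S^c)^N$ is in geostrophic balance with the flux $\mcd\np p\in V^N$. For any $\chi\in S^N$ and $v\in V^N$,
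\begin{equation}\label{eq:geo}
j(\mcd\np p,v)=-(\nabla p,v)=(p-\chi,\dv v)-(\nabla\chi,v).
\end{equation}
This identity suggests measuring general fluxes $w$ and balanced fluxes by
\begin{equation}\label{eq:GE}
\|w\|_G^2=s\|w\|^2+\|\dv w\|_\mck^2,\qquad
E(p,\chi)^2=\|\nabla p\|_\mcr^2+s\|\nabla\chi\|^2+s^2\|p-\chi\|_{\mck^{-1}}^2 .
\end{equation}
When $\chi=0$, $E^2$ has the form of a quasi-geostrophic energy. The extra field lets $p-\chi$ vary along the coast, as the pressure does in a Kelvin wave.

For $p\in(S_h^c)^N$ put $Tp=\Pi_h(\mcd\np p)$. Our norms on $V_h^N$ and $V_h^N\times W_h^N$ are
\begin{equation}\label{eq:norm}
\|u\|_h^2=\min_{u=w+Tp}\big\{\|w\|_G^2+E(p,\chi)^2\big\},\qquad\|U\|_h^2=\|u\|_h^2+\|\eta\|_\mck^2,
\end{equation}
where $w\in V_h^N$, $p\in(S_h^c)^N$, and $\chi\in S_h^N$. Let $\mathrm G$, $\mathrm E$, and $\mathrm T$ be the sparse matrices of the two forms in~\eqref{eq:GE} and of $T$, and let $M^W$ be the mass matrix of $W_h$. Solving the minimization with a Lagrange multiplier shows that the Gram matrix $\mathrm P$ of $\|\cdot\|_h$ has inverse
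\begin{equation}\label{eq:P}
\mathrm P^{-1}=\begin{bmatrix}\mathrm G^{-1}+[\,\mathrm T\ \ 0\,]\,\mathrm E^{-1}[\,\mathrm T\ \ 0\,]^T&0\\0&(\mck\otimes M^W)^{-1}\end{bmatrix}.
\end{equation}
This is the preconditioner. For the analysis we also use its mesh-free counterpart,
\[
\|u\|_\circ^2=\inf\big\{\|w\|_G^2+E(p,\chi)^2:\ u=w+\mcd\np p,\ w\in V^N,\ p\in(S^c)^N,\ \chi\in S^N\big\}.
\]

The divergence of $\mcd\np p$ equals $\nabla d\cdot\np p_N$ in the bottom layer and vanishes in the others. Together with~\eqref{eq:super} and~\eqref{eq:sh}, this gives
\begin{equation}\label{eq:T}
\|\dv(\mcd\np p)\|_\mck\le\beta_0\|\nabla p\|,\qquad
s\|Tp-\mcd\np p\|+\|\dv Tp\|_\mck\lesssim\|\nabla p\|,
\end{equation}
the second for discrete $p$. We need one finer estimate of the slope term.

\begin{lemma}\label{lem:slope}
For $f\in S$ and $q\in S^N$,
\[
\sqrt s\,\Big|\int_\Omega f\,\nabla d\cdot\np q_N\Big|\lesssim\|f\|_{H^1}\big(\|\nabla q\|+s\|q\|_{\mck^{-1}}\big).
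\]
\end{lemma}
\begin{proof}
By mollification we may assume that $d$ is smooth. Let $g$ be $q_N$ minus its mean. Since $\np d$ is divergence-free,
\[
\int_\Omega f\,\nabla d\cdot\np g=\int_\Omega g\,\np d\cdot\nabla f-\int_{\partial\Omega}fg\,\np d\cdot n .
\]
The Poincar\'e and multiplicative trace inequalities, followed by~\eqref{eq:K}, give
\[
\|g\|^2+\|g\|_{\partial\Omega}^2\lesssim\|g\|\|\nabla g\|\le c_1\|q\|_{\mck^{-1}}\|\nabla q\|.
\]
The claim follows because $\beta\sqrt{c_1}\le\beta_0$.
\end{proof}

\begin{proposition}\label{prop:upper}
For all $u,u'\in V^N$,
\[
\|u\|_\mcr+\|\dv u\|_\mck\lesssim\|u\|_\circ,\qquad s|j(u,u')|\lesssim\|u\|_\circ\|u'\|_\circ .
\]
For $u\in V_h^N$ we have $\|u\|_\circ\lesssim\|u\|_h$.
\end{proposition}
\begin{proof}
The first bound follows from $\mcr\le sI$ and~\eqref{eq:T}. For the last, \eqref{eq:T} gives $\|Tp-\mcd\np p\|_G\lesssim\|\nabla p\|$, so this difference can be moved into $w$.

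For the bound on $j$, write $u=w+z$ and $u'=w'+z'$, with $z=\mcd\np p$ and $z'=\mcd\np p'$. Abbreviate $E=E(p,\chi)$ and $E'=E(p',\chi')$. Clearly $s|j(w,w')|\le\Gamma\|w\|_G\|w'\|_G$. By~\eqref{eq:geo}, $s|j(z,w')|\le E\|w'\|_G$, and skew-symmetry handles $j(w,z')$.

Now let $f$ be $\chi_N$ minus its mean, so that $\sqrt s\|f\|_{H^1}\lesssim E$, and let $q'=p'-\chi'$. Integrating by parts in the last term of~\eqref{eq:geo} gives
\[
j(z,z')=(p-\chi,\dv z')+\int_\Omega f\,\nabla d\cdot\np\chi_N'+\int_\Omega f\,\nabla d\cdot\np q_N'.
\]
Each term is bounded by a constant times $EE'/s$. For the first we use~\eqref{eq:T}, and for the second $\sqrt s\|\nabla\chi'\|\le E'$. For the third we use Lemma~\ref{lem:slope} and $\|\nabla q'\|+s\|q'\|_{\mck^{-1}}\le3E'$. Taking the infimum over decompositions finishes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:d} and~\eqref{eq:kappa}. For all $U,U'\in V_h^N\times W_h^N$,
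\[
|\hat a(U,U')|\lesssim\big(1+\nu+\min\{\theta,\kappa\}\big)\|U\|_h\|U'\|_h .
\]
\end{theorem}
\begin{proof}
The Coriolis term in~\eqref{eq:a} is at most $\theta|j(u,v)|+\theta\delta\|u\|\|v\|$ in size. Here $\theta/s=\min\{\theta,\kappa\}$ and $\theta\delta\le\min\{\Gamma\theta,\kappa\}$. By~\eqref{eq:R}, the first term is at most $(\Gamma+\nu+\theta/s)\|u\|_\mcr\|v\|_\mcr$. Apply the Cauchy--Schwarz inequality to the remaining terms and use Proposition~\ref{prop:upper}.
\end{proof}

Stability rests on the following converse to Proposition~\ref{prop:upper}, which is proved in Section~\ref{sec:cor}.

\begin{proposition}\label{prop:key}
Assume~\eqref{eq:d} and~\eqref{eq:kappa}. Every $u\in V_h^N$ satisfies $\|u\|_h\lesssim X(u)$, where
\[
X(u)=\|u\|_\mcr+\|\dv u\|_\mck+\sup_{0\ne v\in V_h^N}\frac{s\,j(u,v)}{\|v\|_h}.
\]
\end{proposition}

\begin{theorem}\label{thm:lower}
Assume~\eqref{eq:d} and~\eqref{eq:kappa}. For all $U\in V_h^N\times W_h^N$,
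\[
\|U\|_h\lesssim\sup_{0\ne U'\in V_h^N\times W_h^N}\frac{\hat a(U,U')}{\|U'\|_h}.
\]
\end{theorem}
\begin{proof}
Call the supremum $Y$, and put $Z=(Y\|U\|_h)^{1/2}$. Testing with $U'=U$ and using~\eqref{eq:R} gives $\|u\|_\mcr^2+\|\eta\|_\mck^2\le Z^2$. Testing with $(0,\eta+\dv u)$ gives $\|\eta+\dv u\|_\mck\le Y$, so $\|\dv u\|_\mck\le Y+Z$. For $v\in V_h^N$,
\[
\theta j(u,v)=\hat a(U,(v,0))-(u,v)_{\mcm+k\mcb}-\theta\big((\mcm-\mcd^{-1})u^\perp,v\big)+(\eta,\dv v)_\mck .
\]
By~\eqref{eq:kappa}, \eqref{eq:R}, and Proposition~\ref{prop:upper}, this yields $\theta|j(u,v)|\lesssim(Y+\kappa Z)\|v\|_h$. If $s=\theta/\kappa$, it follows that $s|j(u,v)|\lesssim(Y+Z)\|v\|_h$. If $s=1$, the same bound follows from $|j(u,v)|\le\Gamma\|u\|\|v\|$. Hence $X(u)\lesssim Y+Z$, and Proposition~\ref{prop:key} gives
\[
\|U\|_h\lesssim Y+(Y\|U\|_h)^{1/2}.
\]
Young's inequality completes the proof.
\end{proof}

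Taking equality in~\eqref{eq:kappa} and combining the two theorems gives our main result.

\begin{corollary}\label{cor:main}
With equality in~\eqref{eq:kappa}, the preconditioner~\eqref{eq:P} satisfies~\eqref{eq:intro}. The constant $C$ depends only on $\Omega$, the shape regularity, the degree, $\Gamma$, and $\beta_0$. In particular:
\begin{enumerate}
\item[(i)] If $\bar D_N$ is Lipschitz and $(1+k\,Fr\sqrt{D^*})\Lip(\bar D_N)\le\beta_0D^*$, the choice $d=\bar D_N/D^*$ gives
\[
\cond\le C\big(1+\nu+\min\{k/\epsilon,\,h/L\}\big).
\]
\item[(ii)] If $\bar D_N$ is constant and the $b_i\le1/\epsilon$ are constant, the choices $d\equiv1$ and $\bar b_i=b_i$ give
\[
\cond\le C\big(1+\min\{k/\epsilon,\,h/L\}\big),
\]
where $C$ depends only on $\Omega$, the shape regularity, and the degree.
\end{enumerate}
\end{corollary}

With $d\equiv1$ we may take $\beta_0=0$ for any bathymetry. So in every parameter regime we recover the bound of~\cite[Theorems~3.1 and~3.2]{CKM} up to a factor depending only on the domain, the elements, and $\Gamma$.

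These estimates also control GMRES. Bounds that combine the field of values with the norm of the inverse are developed in~\cite{ChG,CrG}. In our case a short direct argument suffices.

\begin{corollary}
GMRES for the preconditioned system, run in the inner product of $\|\cdot\|_h$, at least halves the residual norm every $n=\lceil44\cond\rceil$ iterations.
\end{corollary}
\begin{proof}
Let $A$ be the preconditioned operator, so that $\cond=\|A\|\|A^{-1}\|$. Since $\hat a(U,U)\ge0$, we have $\|e^{-tA}\|\le1$ for $t\ge0$. Take $t=8\|A^{-1}\|$ and $\varphi(z)=(1-e^{-tz})/(tz)$. Then $\varphi(0)=1$ and $\|\varphi(A)\|\le1/4$. The Taylor polynomial $\varphi_n$ of degree $n$ satisfies
\[
\|\varphi(A)-\varphi_n(A)\|\le\sum_{i>n}(8e\cond/i)^i\le2^{-n}\le1/4 .
\]
Thus $\|\varphi_n(A)\|\le1/2$, and the claim follows from the optimality of GMRES.
\end{proof}

\section{More about the Coriolis term}\label{sec:cor}
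We now prove Proposition~\ref{prop:key}. Fix $u\in V_h^N$ and write $X=X(u)$. If $s=1$, then $\|u\|_h\le\|u\|_G\le X$. We therefore assume throughout this section that $s>1$, so that $sh\le c_0$. The aim is to show that $u$ lies within $O(X/\sqrt s)$ of a balanced flux.

\subsection{Removing the mesh from the test functions}
From~\eqref{eq:K} and~\eqref{eq:sh},
\begin{equation}\label{eq:divu}
sh\|\dv u\|+sh\|\dv(\mcd^{-1}u)\|\lesssim X .
\end{equation}
Also, for $q=p-\chi$, \eqref{eq:K} and~\eqref{eq:SZ} give $s\|q-I_hq\|_{\mck^{-1}}\lesssim(sh/c_0)\|\nabla q\|$. Hence
\begin{equation}\label{eq:EI}
E(I_hp,I_h\chi)\lesssim E(p,\chi),\qquad p\in(S^c)^N,\ \chi\in S^N .
\end{equation}

\begin{lemma}\label{lem:test}
For all $v\in V^N$, $p\in(S^c)^N$, and $\chi\in S^N$,
\[
s|j(u,v)|\lesssim X\|v\|_G,\qquad s|(u,\nabla p)|\lesssim X\,E(p,\chi).
\]
\end{lemma}
\begin{proof}
Let $r=\Lambda(\dv v)$, so that $v=r+\np\phi$ with $\phi\in(S^c)^N$. By~\eqref{eq:Bog},
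\[
\|r\|+\|\nabla\phi\|\lesssim\|v\|,\qquad s\|r-\Pi_hr\|\lesssim sh\|\dv v\|\le\|v\|_G .
\]
Thus $v_h=\Pi_hr+\np I_h\phi$ satisfies $\|v_h\|_h\le\|v_h\|_G\lesssim\|v\|_G$, and so $s|j(u,v_h)|\lesssim X\|v\|_G$. The remainder is
\[
j(u,v-v_h)=j(u,r-\Pi_hr)-\big(\dv(\mcd^{-1}u),\phi-I_h\phi\big).
\]
The bound on $r-\Pi_hr$, together with~\eqref{eq:SZ} and~\eqref{eq:divu}, now gives the first claim.

For the second, put $p_h=I_hp$. By~\eqref{eq:geo} and skew-symmetry,
\[
(u,\nabla p)=j(u,Tp_h)+j(u,\mcd\np p_h-Tp_h)-(\dv u,p-p_h).
\]
We have $\|Tp_h\|_h\le E(p_h,I_h\chi)\lesssim E(p,\chi)$ by~\eqref{eq:EI}, which handles the first term. The other two are bounded by a constant times $X\|\nabla p\|/s$, by~\eqref{eq:T}, \eqref{eq:SZ}, and~\eqref{eq:divu}.
\end{proof}

\subsection{A splitting at the coast}
To control the irrotational part of $u$, we must test against all gradients. Lemma~\ref{lem:test} only provides gradients of functions that are constant along each coast. We bridge the gap with boundary layers, whose cost is given by the next lemma.

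\begin{lemma}\label{lem:layer}
Let $\mcx$ and $\mcs$ be constant symmetric positive-definite $N\times N$ matrices. For each $f\in S^N$ there is $g\in S^N$ with $f-g\in H_0^1(\Omega)^N$ and
\[
\|\nabla g\|_\mcx^2+\|\mcs g\|_{\mcx^{-1}}^2\le C_\Omega\Big(\|\nabla f\|_\mcx^2+\int_{\partial\Omega}f^T\mcs f\Big),
\]
where $C_\Omega$ depends only on $\Omega$.
\end{lemma}
\begin{proof}
A change of basis in $\mathbb R^N$ reduces $\mcx$ to the identity and $\mcs$ to a diagonal matrix by congruence. It therefore suffices to treat $N=1$, $\mcx=1$, and $\mcs=1/t$. Let $\Omega_t$ be the set of points of $\Omega$ within distance $t$ of the boundary. For every $t>0$,
\[
\|f\|_{\Omega_t}^2\le C_\Omega\big(t\|f\|_{\partial\Omega}^2+t^2\|\nabla f\|^2\big).
\]
For small $t$ this follows by integrating away from the boundary in Lipschitz charts. For the remaining $t$ it follows from the Friedrichs inequality. Now take $g=\max\{0,1-\operatorname{dist}(\cdot,\partial\Omega)/t\}\,f$.
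\end{proof}

A single boundary layer is too expensive. We instead split the gradient into short and long waves. We cut off the potential of the short waves, and the vector field itself for the long waves.

\begin{lemma}\label{lem:split}
For each $\lambda\in S^N$ there are $\chi\in S^N$, $p\in H_0^1(\Omega)^N$, $v\in(H_0^1(\Omega)^2)^N$, and $g\in(L^2(\Omega)^2)^N$ such that $\nabla\lambda=\nabla\chi+\mcd^{-1}(v+g)$ and
\[
E(p,\chi)+\|v^\perp\|_G+s\|g\|_{\mcr^{-1}}\lesssim\sqrt s\,\|\nabla\lambda\| .
\]
\end{lemma}
\begin{proof}
Put $\ell=\|\nabla\lambda\|$. After subtracting its mean, extend $\lambda$ to $H^1(\mathbb R^2)^N$ with norm $\lesssim\ell$. The symmetric positive-definite matrix
\[
\mcq=\mcr^{-1/2}\big(\mcr^{1/2}\mck\mcr^{1/2}\big)^{1/2}\mcr^{-1/2}
\]
satisfies $\mcq\mcr\mcq=\mck$. Hence $\mcq^2\le\mck\le s\mcq^2$, by~\eqref{eq:R}.

In this paragraph and the next, norms are taken over $\mathbb R^2$. Let $\chi\in H^1(\mathbb R^2)^N$ minimize
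\[
\|\mcq^{-1}\chi\|^2+\|\nabla(\lambda-\chi)\|_\mcd^2,
\]
and put $y=\mcd\nabla(\lambda-\chi)$. Comparison with the zero function gives $\|\mcq^{-1}\chi\|+\|\nabla\chi\|+\|y\|\lesssim\ell$. The Euler--Lagrange equation is $\dv y=-\mcq^{-2}\chi$, so $\|\mcq\,\dv y\|\lesssim\ell$. The scalar curl of $y$ vanishes except in the bottom layer, where it equals $\np d\cdot\nabla(\lambda-\chi)_N$. Since $(\mcq^2)_{NN}\le c_1^2$, we get $\|\mcq\operatorname{curl}y\|\lesssim c_1\beta\ell\lesssim\ell$. By Plancherel's theorem, $y$ is in $H^1$ and
\[
\|\mcq\nabla y\|^2=\|\mcq\,\dv y\|^2+\|\mcq\operatorname{curl}y\|^2\lesssim\ell^2 .
\]

The trace theorem and the Sobolev inequality give $\int_{\partial\Omega}|F|\lesssim\int_{\mathbb R^2}|\nabla F|$ for scalar $F\in W^{1,1}(\mathbb R^2)$. Apply this to $F=\chi^T\mcq^{-1}\chi$ and to $F=\mcq y\cdot y$ to obtain
\begin{equation}\label{eq:trace}
\int_{\partial\Omega}\chi^T\mcq^{-1}\chi+\int_{\partial\Omega}\mcq y\cdot y
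\lesssim\|\mcq^{-1}\chi\|\|\nabla\chi\|+\|y\|\|\mcq\nabla y\|\lesssim\ell^2 .
\end{equation}

We now return to $\Omega$. Apply Lemma~\ref{lem:layer} to $\chi$ with $\mcx=\mcr$ and $\mcs=s\mcq^{-1}$, for which $\mcs\mcx^{-1}\mcs=s^2\mck^{-1}$. By~\eqref{eq:trace}, we obtain $p\in H_0^1(\Omega)^N$ with
\[
\|\nabla(\chi-p)\|_\mcr^2+s^2\|\chi-p\|_{\mck^{-1}}^2\lesssim\|\nabla\chi\|_\mcr^2+s\ell^2\lesssim s\ell^2 .
\]
Thus $E(p,\chi)^2\lesssim s\ell^2$.

Next apply Lemma~\ref{lem:layer} to each Cartesian component of $y$ with $\mcx=\mck$ and $\mcs=s\mcq$, for which $\mcs\mcx^{-1}\mcs=s^2\mcr^{-1}$. We obtain $y=v+g$, where $v$ has zero trace and
\[
\|\nabla g\|_\mck^2+s^2\|g\|_{\mcr^{-1}}^2\lesssim\|\nabla y\|_\mck^2+s\ell^2\le s\|\mcq\nabla y\|^2+s\ell^2\lesssim s\ell^2 .
\]
Since $s\|g\|^2\le s^2\|g\|_{\mcr^{-1}}^2$, it follows that $\|v^\perp\|_G^2\le s\|v\|^2+2\|\nabla v\|_\mck^2\lesssim s\ell^2$.
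\end{proof}

With this splitting,
\[
(u,\nabla\lambda)=(u,\nabla p)+(\dv u,p-\chi)+j(u,v^\perp)+(\mcd^{-1}u,g).
\]
Lemma~\ref{lem:test} bounds the first and third terms. The second is at most $X\|p-\chi\|_{\mck^{-1}}$ in size. The fourth is at most $\Gamma X\|g\|_{\mcr^{-1}}$, because $\mcd$ and $\mcr$ are diagonal. Therefore
\begin{equation}\label{eq:grad}
\sqrt s\,|(u,\nabla\lambda)|\lesssim X\|\nabla\lambda\|\qquad\text{for all }\lambda\in S^N .
\end{equation}

\subsection{The balanced part of a flux}
\begin{proof}[Proof of Proposition~\ref{prop:key}]
We first find a pressure that nearly balances $u$. By Lemma~\ref{lem:test} and the Riesz theorem, there is $f\in V^N$ with $\|f\|_G\lesssim X$ and
\[
s\,j(u,v)=s(f,v)+(\dv f,\dv v)_\mck\qquad\text{for all }v\in V^N .
\]
Put $q=s^{-1}\mck\,\dv f$. Then $\mcd^{-1}u^\perp=f-\nabla q$ in the sense of distributions. Hence $q\in S^N$, and
\begin{equation}\label{eq:q}
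\np q=\mcd^{-1}u+f^\perp,\qquad\sqrt s\|f\|+\|\nabla q\|+s\|q\|_{\mck^{-1}}\lesssim X .
\end{equation}

Next we make the pressure constant along each coast. Decompose $\np q=\np p+\nabla\lambda$ orthogonally, with $p\in(S^c)^N$ and $\lambda\in S^N$ of mean zero. The product rule gives
\[
\|\nabla\lambda\|^2=(\np q,\nabla\lambda)=\big(u+\mcd f^\perp,\nabla(\mcd^{-1}\lambda)\big)+\int_\Omega\frac{\lambda_N}{d}\,\nabla d\cdot\np q_N .
\]
By the Poincar\'e inequality, $\|\mcd^{-1}\lambda\|_{H^1}\lesssim\|\nabla\lambda\|$. So~\eqref{eq:grad}, \eqref{eq:q}, and Lemma~\ref{lem:slope} yield $\sqrt s\|\nabla\lambda\|\lesssim X$. Consequently,
\begin{equation}\label{eq:p}
\sqrt s\,\|\np p-\mcd^{-1}u\|\lesssim X .
\end{equation}

Now we make the pressure discrete. Let $z=\Pi_h(\mcd^{-1}u)$. By~\eqref{eq:super}, \eqref{eq:sh}, and~\eqref{eq:divu},
\[
s\|z-\mcd^{-1}u\|+sh\|\dv z\|\lesssim X .
\]
Put $r=\Lambda(\dv z)=\Lambda(\dv(z-\np p))$. From~\eqref{eq:Bog} and~\eqref{eq:p},
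\[
\|\Pi_hr\|\lesssim\|r\|+h\|\nabla r\|\lesssim\|z-\np p\|+h\|\dv z\|\lesssim X/\sqrt s .
\]
The field $z-\Pi_hr\in V_h^N$ is divergence-free, so it equals $\np p_h$ for some $p_h\in(S_h^c)^N$. We have shown that
\begin{equation}\label{eq:ph}
\sqrt s\,\|\np p_h-\mcd^{-1}u\|\lesssim X .
\end{equation}

It remains to estimate the terms in~\eqref{eq:norm}. Since $\mcr\le sI$ and $\|u\|_\mcr\le X$, \eqref{eq:ph} gives $\|\nabla p_h\|_\mcr\lesssim X$. Put $\chi=p_h-q$. By~\eqref{eq:q} and~\eqref{eq:ph},
\[
\sqrt s\|\nabla\chi\|+s\|p_h-\chi\|_{\mck^{-1}}\lesssim X .
\]
Thus $E(p_h,\chi)\lesssim X$. As $I_hp_h=p_h$, \eqref{eq:EI} gives $E(p_h,I_h\chi)\lesssim X$. Finally, $w=u-Tp_h\in V_h^N$ satisfies $\sqrt s\|w\|+\|\dv w\|_\mck\lesssim X$, by~\eqref{eq:ph} and~\eqref{eq:T}. The triple $(w,p_h,I_h\chi)$ shows that $\|u\|_h\lesssim X$.
\end{proof}

\section{Applying the preconditioner}
The bathymetry enters~\eqref{eq:P} only through scalar parameters and the sparse matrix $\mathrm T$. The matrices to be inverted have constant coefficients, and this lets us deal with the coupling of the layers. Let $\sigma_1,\dots,\sigma_N$ be the eigenvalues of $\mck$. In an orthonormal eigenbasis, which consists of the classical vertical modes, $\mathrm G$ splits into the $N$ independent forms
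\[
s\|w\|^2+\sigma_i\|\dv w\|^2,\qquad w\in V_h .
\]
These are the single-layer problems for which the methods of~\cite{AFW,HX} were designed.

The matrix $\mathrm E$ couples only adjacent layers. Indeed, the tridiagonal inverse in~\cite[Proposition~4.1]{CKM} can be written as
\begin{equation}\label{eq:Ainv}
x^T\mca^{-1}x=\sum_{i=1}^N\frac{(x_i-x_{i-1})^2}{\rho_i-\rho_{i-1}},\qquad x_0=\rho_0=0 .
\end{equation}
In two cases it reduces to a standard scalar problem. By a \emph{graph Laplacian} we mean a positively weighted sum of terms $(x_a-x_b)^2$ and $x_a^2$.

\begin{proposition}
The following equivalences hold with constants depending only on the shape regularity and the degree.
\begin{enumerate}
\item[(i)] If all $\bar b_i=0$, then $E^2$ splits into $N$ independent forms. Each is equivalent to a graph Laplacian with $O(\dim S_h)$ terms.
\item[(ii)] If $\Omega$ is simply connected, then after a nodewise change of variables $E^2$ is equivalent to a graph Laplacian with $O(N\dim S_h)$ terms.
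\end{enumerate}
\end{proposition}
\begin{proof}
Let $f\in S_h$, and let $a,b$ run over the Lagrange nodes of a triangle $\tau$. By scaling, $\|\nabla f\|_\tau^2$ is equivalent to $\sum_{a,b}(f(a)-f(b))^2$, and $\|f\|_\tau^2$ to $|\tau|\sum_af(a)^2$.

In case (i) we have $\mcr=I$. The vertical modes split $E^2$ into the forms
\[
\|\nabla p\|^2+s\|\nabla\chi\|^2+s^2\sigma_i^{-1}\|p-\chi\|^2 .
\]
The boundary conditions on $p$ only identify nodal values or set them to zero, so the claim follows.

In case (ii) put $q=\chi-p$. Since $\mcr\le sI$, $E^2$ is equivalent to $\|\nabla q\|_\mcr^2+s\|\nabla\chi\|^2+s^2\|q\|_{\mck^{-1}}^2$. The boundary condition identifies $q$ with $\chi$ at the boundary nodes. Use the variables $\bar\mcm^{1/2}q$ and $\bar\mcm^{1/2}\chi$, and apply~\eqref{eq:Ainv}.
\end{proof}

Graph Laplacians are symmetric and diagonally dominant, so the nearly linear time methods of~\cite{ST} apply to them. Exact solves are not needed. Replacing $\mathrm G$ and $\mathrm E$ by spectrally equivalent matrices changes $\|\cdot\|_h$ only by the equivalence constants.

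\section{Lower bounds}
In this section $\mcb=0$. We first check that the growth in $k/\epsilon$ found in~\cite{CKM} is a property of that preconditioner and not only of its analysis. In our variables, its squared norm is $\|u\|_\mcm^2+\|\dv u\|_\mck^2+\|\eta\|_\mck^2$. Let $\xi$ be a unit eigenvector of $\mck$ with eigenvalue $c_0^2$.

\begin{proposition}
Suppose that the bottom is flat and $h\le h_0$, where $h_0>0$ depends only on $\Omega$ and the elements. In the norm of~\cite{CKM}, $\cond\gtrsim\theta/(1+c_0)$.
\end{proposition}
\begin{proof}
For $U=(0,\eta)$ with $\eta$ constant, $\hat a(U,U')=(\eta,\omega)_\mck$. So the inf-sup constant is at most $1$. Fix a nonzero $\psi\in C_c^\infty(\Omega)$, and take $U=(\xi\,\Pi_h\np\psi,0)$ and $U'=(\xi\,\Pi_h\nabla\psi,0)$. Their norms are $O(1)$ and $O(1+c_0)$, while
\[
\hat a(U',U)-\hat a(U,U')=2\theta\big(\|\nabla\psi\|^2+O(h)\big).\qedhere
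\]
\end{proof}

If $\epsilon\to0$ with $h\le L$ and the other parameters fixed, this condition number grows like $1/\epsilon$. That of Corollary~\ref{cor:main}(ii) stays bounded.

We turn to the terms that remain in~\eqref{eq:intro}. Propositions~\ref{prop:upper} and~\ref{prop:key} give $\|u\|_\circ\lesssim\|u\|_h\lesssim X(u)\lesssim\|u\|_\circ$ on $V_h^N$. So for fixed $\kappa$, Theorems~\ref{thm:upper} and~\ref{thm:lower} hold in one mesh-independent norm on all meshes satisfying~\eqref{eq:kappa}. The norms of~\cite{CKM,KK} are also mesh-independent. The next theorem limits what any such norm can do. Its first part uses the spurious Coriolis modes of the Raviart--Thomas element, whose existence is well known~\cite{NSC,RL}.

Divide the unit square into at least $3\times3$ equal squares of diameter $h$. Cutting each along the rising diagonal, the falling diagonal, or both gives the meshes $\mathcal T^+$, $\mathcal T^-$, and $\mathcal T^\times$. We use lowest-order Raviart--Thomas elements, so the discrete space on $\mathcal T^\times$ contains the other two.

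\begin{theorem}
Let $\|\cdot\|_\bullet$ be any norm on $V^N\times W^N$, possibly depending on all the parameters. Suppose that in this norm $\hat a$ has continuity constant at most $C$ on $\mathcal T^\times$, and inf-sup constant at least $\alpha>0$ on $\mathcal T^+$ and $\mathcal T^-$.
\begin{enumerate}
\item[(i)] If the bottom is flat, then
\[
(C/\alpha)^2\ge\frac{\theta}{16+576\,\theta^2L^2/h^2}.
\]
At the time step $k=\epsilon h/(6L)$, the right side equals $h/(192L)$.
\item[(ii)] Let $N=1$ and $0<\delta\le1$. There is a bathymetry with $1\le m\le1+\delta$ for which $(C/\alpha)^2\ge\theta\delta/28$, for any given $k$ and $\epsilon$ and all sufficiently large $Fr$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\|U\|_0^2=\hat a(U,U)=\|u\|_\mcm^2+\|\eta\|_\mck^2$, so that $\|U\|_0^2\le C\|U\|_\bullet^2$ for discrete $U$. Suppose that $U^\pm$ are discrete on $\mathcal T^\pm$ and that $|\hat a(U^\pm,U')|\le A\|U'\|_0$ for all $U'$ on the same mesh. The inf-sup condition gives $\|U^\pm\|_\bullet\le A\sqrt C/\alpha$. Hence
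\begin{equation}\label{eq:two}
|\hat a(U^+,U^-)-\hat a(U^-,U^+)|\le2A^2(C/\alpha)^2 .
\end{equation}
In the computations below we use grid coordinates, in which the squares have side $1$ and $(0,0)$ and $(1,0)$ are interior vertices. The $L^2$ products of fields with given edge fluxes are unchanged by this scaling.

(i) Number the six triangles $\tau_l$ around an interior vertex consecutively, and let $x_l$ be the midpoint of the outer edge of $\tau_l$. Set $z=(-1)^l(x-x_l)/|\tau_l|$ on $\tau_l$, and $z=0$ elsewhere. The outward flux from $\tau_l$ is $(-1)^l$ through each inner edge and zero through the outer edge, so $z\in V_h$. For $v\in V_h$, the product $z^\perp\cdot v$ is affine on $\tau_l$. Evaluating it at the centroid gives
\[
\int_{\tau_l}z^\perp\cdot v=-\tfrac16(-1)^l(F_l+F_{l+1}),
\]
where $F_l$ and $F_{l+1}$ are the counterclockwise fluxes of $v$ through the two inner edges. These terms cancel in the sum over $l$, so $(z^\perp,v)=0$. Direct integration gives $\|z\|^2=8/3$ and, in the original coordinates, $\|\dv z\|^2=96/h^2$.

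Let $z^+$ be this field around $(0,0)$ in $\mathcal T^+$, and $z^-$ the one around $(1,0)$ in $\mathcal T^-$. Their supports overlap only in the squares $[0,1]\times[-1,0]$ and $[0,1]^2$. In the first, both fields are multiples of $x-(\frac12,-\frac12)$, so $(z^+)^\perp\cdot z^-=0$. In the second, the right, top, left, and bottom quarters contribute $\frac1{12}$, $0$, $\frac1{12}$, and $-\frac13$, up to a common sign. Thus $|((z^+)^\perp,z^-)|=1/6$.

Take $U^\pm=(\xi z^\pm,0)$. The left side of~\eqref{eq:two} is $\theta/3$, and we may take $A^2=8/3+96c_0^2/h^2$. Since $c_0=\theta L$, this proves (i).

(ii) Let $m=1+\delta$ on the top and bottom quarters of $[0,1]^2$, $m=1$ on its left and right quarters, and $m=1+\delta/2$ elsewhere. Then $m$ has mean $1+\delta/2$ on every triangle of $\mathcal T^+$ and of $\mathcal T^-$. Let $z^\pm=\np\psi^\pm$, where $\psi^\pm$ is the hat function at $(0,0)$ on $\mathcal T^\pm$.

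A divergence-free $v\in V_h$ on the same mesh is piecewise constant. For such $v$,
\[
(m(z^\pm)^\perp,v)=-(1+\delta/2)(\nabla\psi^\pm,v)=0 .
\]
Hence there is $g^\pm\in W_h$ with $(m(z^\pm)^\perp,v)=(g^\pm,\dv v)$ for all $v\in V_h$. Take $\eta^\pm=\theta\mck^{-1}g^\pm$ and $U^\pm=(z^\pm,\eta^\pm)$. Then
\[
\hat a(U^\pm,(v,\omega))=(z^\pm,v)_\mcm+(\eta^\pm,\omega)_\mck .
\]
We have $\|z^\pm\|_\mcm^2=4(1+\delta/2)\le6$, and $\|\eta^\pm\|_\mck\le1$ once $Fr$ is large. So we may take $A^2=7$.

The product $(z^+)^\perp\cdot z^-$ has integral zero over $\Omega$. On $[0,1]^2$ it equals $1$ in the bottom quarter, $-1$ in the left quarter, and $0$ elsewhere. Therefore $(m(z^+)^\perp,z^-)=\delta/4$, and the left side of~\eqref{eq:two} is $\theta\delta/2$. This proves (ii).
\end{proof}

In part (i) we have $\delta=0$, and in part (ii) $h/L\to0$ as $Fr\to\infty$. Each of the two terms is therefore needed on its own. The lower bounds grow like the square roots of the corresponding terms in~\eqref{eq:intro}, so the optimal exponents remain undetermined.

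\section{Conclusions and future work}
A correction from balanced fluxes removes the need for the time step to resolve the inertial period in the multi-layer tide model, provided that the bathymetry is Lipschitz and the mesh resolves the smallest deformation radius. Over a flat bottom, with constant damping rates up to the Coriolis frequency, the bounds are then independent of every physical parameter and of the time step. For lowest-order Raviart--Thomas elements, some resolution condition is unavoidable for mesh-independent norms.

Several limitations remain. Over a sloping bottom, our constants depend on the product of $k\,Fr$ with the slope, unless one accepts the term $\delta k/\epsilon$. The radius $L$ typically shrinks as layers are added, which makes the mesh condition more demanding. If the damping is so strong that $\nu\gg1+k/\epsilon$, including it in the norm as in~\cite{KK} gives a better bound than ours. Open boundaries are not covered. Finally, we have not computed the constants or run numerical experiments, and these are needed to find the value of $k/\epsilon$ at which the extra solve pays for itself.

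\end{document}
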